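\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SG}{\mathrm{SG}}
\newcommand{\SF}{\mathrm{SF}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\LL}{\mathcal{L}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Optimal Augmentation Dimension\\of Manifold Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

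\begin{document}
\maketitle

\begin{abstract}
\noindent A neural ordinary differential equation (NODE) on a manifold $M$ can be augmented by letting it flow on a vector bundle over $M$ and projecting the final state back to $M$. Andersdotter, Persson and Ohlsson proposed the tangent bundle for this purpose, at a cost of $n=\dim M$ extra dimensions. We determine the least possible number of extra coordinates. Only diffeomorphisms homotopic to the identity can be represented, and for every $n\geq 7$ exactly $\lceil n/2\rceil+2$ extra coordinates are needed to represent all of these on all closed $n$-manifolds. The upper bound follows from a theorem of Haefliger and is attained by autonomous vector fields. Our main contribution is the matching lower bound, which also excludes $C^1$ approximation. First, for $n\equiv 0,3 \pmod 4$, we use Pontryagin classes to construct a target which no invertible model on any bundle of smaller rank approximates, even uniformly. Second, for $n\equiv 1,2\pmod 4$, we construct a target using bounded flag manifolds and detect it in the mod $2$ homology of iterated loop spaces. Finally, we obtain the same threshold for equivariant NODEs on $G\times M$, for every Lie group $G$.
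\end{abstract}

\newpage
\tableofcontents

\section{Introduction}\label{sec:intro}
Many data sets live on curved spaces, and geometric deep learning looks for architectures adapted to them. Neural ordinary differential equations (NODEs)~\cite{Chen2018} adapt easily: a learnable vector field on a manifold $M$ generates a flow, and the network is the time-one map of that flow~\cite{Falorsi2020,Lou2020,Mathieu2020}. Such a map is isotopic to the identity, which limits what can be learned. The usual remedy is augmentation, in which the state is given additional coordinates that are discarded at the end~\cite{Dupont2019,Zhang2020}.

Andersdotter, Persson and Ohlsson~\cite{APO} gave augmentation a geometric form. They lift the input to the tangent bundle $\pi:TM\to M$ by a section $s$, follow a flow $\Phi$ on $TM$, and project, so that a target diffeomorphism is written as
\begin{equation}\label{eq:model}
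    h(p)=\pi\,\Phi(1,s(p))\,.
\end{equation}
This doubles the dimension of the state. Equation~\eqref{eq:model} makes sense on any vector bundle over $M$, and one may ask how much of the doubling is necessary.

In this paper, we answer the question for closed manifolds of dimension $n\geq7$. The $n$ extra dimensions can be replaced by $\lceil n/2\rceil+2$ extra coordinates, and in general by no fewer.

\subsection{Summary of results}
The topological results that we quote are collected in \S\ref{sec:prelim}. In \S\ref{sec:framework} we reduce~\eqref{eq:model} to an isotopy problem for the zero section (Lemma~\ref{lem:isotopy}). Any map of the form~\eqref{eq:model} is homotopic to the identity, so this hypothesis has to be added to the universality statement of~\cite[Theorem~4.1]{APO}. Under it, we deduce from Haefliger's embedding theorem that every bundle of rank at least $\lceil n/2\rceil+2$ suffices (Theorem~\ref{thm:upper}). The main result, Theorem~\ref{thm:main}, says that this bound is sharp.

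The proof of sharpness depends on the parity of the critical rank $\lceil n/2\rceil+1$. Odd rank is treated in \S\ref{sec:odd}, on $S^{4i-5}\times\CP^2$ (Theorem~\ref{thm:odd}). Even rank is treated in \S\ref{sec:even}, on the product of a circle and two bounded flag manifolds (Theorem~\ref{thm:even}). Symmetries are added in \S\ref{sec:equiv} (Theorem~\ref{thm:equiv}).

Our contributions are as follows:
\begin{itemize}
    \item For every $n\geq7$, we construct a diffeomorphism of a closed $n$-manifold which needs exactly $\lceil n/2\rceil+2$ extra coordinates, both for exact representation and for $C^1$ approximation. No diffeomorphism homotopic to the identity needs more.
    \item For $n\equiv0,3\pmod4$, the lower bound holds for all vector bundles, and for uniform approximation by invertible models. In the other dimensions, this stronger statement holds with a loss of one in the rank.
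    \item For equivariant models on $G\times M$, we show that the threshold is the same, whichever representation of $G$ acts on the extra coordinates.
\end{itemize}

\subsection{Related work}\label{sec:related}

\paragraph{Augmented neural ODEs} Augmentation was introduced in~\cite{Dupont2019}. On $\R^n$, universality results with $n$ extra coordinates are given in~\cite{Zhang2020,Kuehn2023}. Their common idea is to keep trajectories apart by storing information in the extra coordinates, and we use a twisted form of it in Lemma~\ref{lem:loops}. The suspension flow~\cite{Utz1981} needs only one extra dimension, but its state space depends on the target. The tangent bundle was proposed in~\cite{APO} as a state space common to all targets. The homotopy obstruction for NODEs on closed manifolds is recorded in~\cite{Elamvazhuthi2026}.

\paragraph{Embeddings and reparameterisations} Haefliger's isotopy theorem~\cite{Haefliger1961} is sharp for arbitrary embeddings, because of his knotted spheres~\cite{Haefliger1966}. This does not settle our problem, which involves only reparameterisations of one fixed submanifold. For example, the non-trivial knots $S^{4i-1}\subset S^{6i}$, $i\geq2$, have infinite order and are not reparameterisations of the unknot. Exotic diffeomorphisms of spheres give lower bounds in particular dimensions through~\cite{Haefliger1966,Levine1965,HLS1965}. Thus some orientation-preserving diffeomorphisms of $S^7$, $S^8$ and $S^9$ need four extra coordinates; see~\cite[Proposition~3]{Skopenkov2014}, where the action of diffeomorphisms on embeddings is studied further. We are not aware of an earlier lower bound matching Haefliger's range.

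\paragraph{Normal invariants} The relation between codimension and desuspension of normal invariants goes back to~\cite{Levine1965,Haefliger1966}. Related methods have been applied to diffeomorphisms and homeomorphisms between total spaces of vector bundles~\cite{BKS2011,KwasikSchultz2016}. A difficulty in our setting is that the normal invariant belongs to a homotopy from the identity to the target, and a NODE is free to choose this homotopy. We therefore have to obstruct all homotopies at once.

\paragraph{The Kervaire invariant} The example in \S\ref{sec:even} is modelled on the squares of the Hopf maps, and on the connection between the Kervaire invariant and the homology of $\SG$ found in~\cite{BMM1973}. We compute its surgery obstruction with Brown's change of framing formula~\cite{Brown1972}, a method used for framed manifolds in~\cite{JonesRees1975}.

\section{Mathematical preliminaries}\label{sec:prelim}
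This section fixes notation and states the main results that we use without proof. We assume familiarity with characteristic classes at the level of~\cite{MilnorStasheff}. Throughout, $M$ is a closed, connected manifold of dimension $n$, and manifolds, embeddings and isotopies are smooth unless stated otherwise.

\subsection{Embeddings and mapping tori}
Let $I=[0,1]$ and $S^1=I/\partial I$, and let $\theta$ denote the generator of $H^1(S^1)$. The \textit{mapping torus} of a diffeomorphism $h$ is
\begin{equation*}
    M_h=(M\times I)/\big((p,1)\sim(h(p),0)\big)\,,
\end{equation*}
and we identify $M$ with its fibre over $0\in S^1$. A homotopy $H_t$ from $\id$ to $h$ defines a homotopy equivalence $\hat H:M_h\to M\times S^1$ by $\hat H(p,t)=(H_t(p),t)$. Both spaces map onto
\begin{equation*}
    X_M=(M\times I)/(M\times\partial I)\,.
\end{equation*}
This is the reduced suspension of $M$ with a disjoint base point, so all products of classes of positive degree in $H^*(X_M)$ vanish.

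\begin{theorem}[Haefliger~\cite{Haefliger1961}]\label{thm:haefliger}
Let $Q$ be a manifold of dimension $m$, with $2m\geq3n+4$, and let $f:M\to Q$ be a homotopy equivalence. Then any two embeddings homotopic to $f$ are isotopic.
\end{theorem}

Haefliger's theorem requires only that $f$ be $(2n-m+2)$-connected, but we need just this special case.

\subsection{Normal invariants and surgery}\label{sec:normal}
Let $\SG_k$ be the monoid of degree one self-maps of $S^{k-1}$, and let $\SF_{k-1}$ be the submonoid fixing a base point. The group $\SO_k$ acts on $\SG_k$ by post-composition. The homotopy quotient $\SG_k/\SO_k$ classifies oriented vector bundles $\nu$ of rank $k$ together with a map $S(\nu)\to S^{k-1}$ of degree one on each fibre of the sphere bundle. We omit the index for the limit $k\to\infty$. The space $\SG/\SO$ is usually denoted $G/O$.

A homotopy $H$ from $\id$ to a diffeomorphism $h$ has a \textit{normal invariant}
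\begin{equation*}
    \eta(H)\in[X_M,\SG/\SO]\,,
\end{equation*}
which depends only on the homotopy class of $H$ relative to its end points. We use Sullivan's description of it; see~\cite{MadsenMilgram} for background. Lift $\hat H$ to an embedding $M_h\to M\times S^1\times\R^k$ whose last component vanishes near $t=0$, and let $\nu$ be its normal bundle. Choose a map $\rho$ from the complement of the image to $S^{k-1}$ which is the radial projection of $\R^k\setminus\{0\}$ near infinity and over $t=0$. Such data exist for large $k$. Restricting $\rho$ to the boundary of a tubular neighbourhood gives a map $S(\nu)\to S^{k-1}$ that is standard over $t=0$, hence an element of $[X_M,\SG_k/\SO_k]$. The construction commutes with increasing $k$, and $\eta(H)$ is the stable class.

In particular, the stable vector bundle $\xi$ underlying $\eta(H)$ satisfies
\begin{equation}\label{eq:tangent}
    TM_h\oplus\xi\cong\hat H^*TM\qquad\text{stably}.
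\end{equation}
Every $\eta\in[X_M,\SG/\SO]$ determines a degree one normal map onto $M\times S^1$. Let $\LL$ be the total Hirzebruch class.

\begin{theorem}[{\cite[Chapters~10 and~13A]{Wall}}]\label{thm:surgery}
Let $M$ be orientable with $n\geq5$, and let $\eta\in[X_M,\SG/\SO]$ have underlying bundle $\xi$. Assume one of the following:
\begin{itemize}
    \item[(a)] $\pi_1M=1$, $n\equiv3\pmod4$, and $\langle\LL(M)\LL(\xi)^{-1},[M\times S^1]\rangle=0$;
    \item[(b)] $\pi_1M=\Z$, $n\equiv1\pmod4$, and the normal map onto $M\times S^1$ determined by $\eta$ has Kervaire invariant zero.
\end{itemize}
Then $\eta=\eta(H)$ for a homotopy $H$ from $\id$ to a diffeomorphism of $M$.
\end{theorem}

This is the surgery exact sequence of $M\times I$ relative to its boundary, combined with the $s$-cobordism theorem. The obstruction group is $\Z$ in case~(a), detected by the signature, and $\Z/2$ in case~(b), detected by the Kervaire invariant. The Whitehead group is zero in both cases. Conventions for $\eta$ differ by a sign, which affects none of our arguments.

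\subsection{Stable cohomotopy and the Kervaire invariant}
Let $QS^0=\operatorname{colim}_q\Omega^qS^q$, with components indexed by the degree. Homotopy classes of maps $B\to QS^0$ form the stable cohomotopy ring $\pi^0(B)$. We identify $\SG$ with $Q_1S^0$ and $\SF_q$ with $\Omega^q_1S^q$. Composition in $\SG$ then corresponds to multiplication in $\pi^0$. We write $J:\SO\to\SG$ for the inclusion, and $\sigma w_a\in H^{a-1}(\SG;\F_2)$ for the cohomology suspension of the Stiefel--Whitney class $w_a$, or for its restriction to $\SO$.

\begin{theorem}[{\cite[Parts~I and~III]{CLM}}]\label{thm:loopspace}
With the product induced by addition, $H_*(Q_0S^0;\F_2)$ is a polynomial algebra. For $q\geq2$, the algebra $H_*(\Omega^q_0S^q;\F_2)$ maps isomorphically onto the subalgebra generated by a subset of the polynomial generators.
\end{theorem}

Now let $B$ be a closed, connected manifold of dimension $2q$, with total Wu class $v(B)$. By the Pontryagin--Thom construction, elements of $\pi^0(B)$ are represented by maps $B'\to B$ of closed $2q$-manifolds covered by a map of stable normal bundles. Sums correspond to disjoint unions, and negatives to reversing the framing. For $\gamma:B\to\SO$, the class $J\gamma$ is represented by the identity of $B$ with its bundle map twisted by $\gamma$. A representative of a class $B\to\SG$ is the normal map determined by its image in $[B,\SG/\SO]$.

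\begin{theorem}[{Browder~\cite{Browder1972}, Brown~\cite[\S1]{Brown1972}}]\label{thm:brown}
One can assign to every such normal map $B'\to B$ a function $\mu':H^q(B';\F_2)\to\Z/4$ with $\mu'(a+b)=\mu'(a)+\mu'(b)+2\langle ab,[B']\rangle$, in such a way that:
\begin{itemize}
    \item[(i)] Disjoint unions give orthogonal sums, and reversing the framing changes the sign of $\mu'$.
    \item[(ii)] If the degree is one, the Kervaire invariant is the Arf invariant of $\mu'/2$ on the orthogonal complement of the image of $H^q(B;\F_2)$.
    \item[(iii)] If $\mu$ belongs to the identity of $B$, then its twist by $\gamma$ has the function $a\mapsto\mu(a)+2\langle a\,d(\gamma),[B]\rangle$, where $d(\gamma)$ is the part of degree $q$ of
    \begin{equation*}
        v(B)\sum_{i\geq1}\gamma^*\sigma w_{2^i}\,.
    \end{equation*}
\end{itemize}
\end{theorem}

The classes $\sigma w_a$ are primitive, so $d(\gamma\gamma')=d(\gamma)+d(\gamma')$.

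\section{Geometric framework}\label{sec:framework}
We define the models in \S\ref{sec:models}, prove the upper bound and state the main theorem in \S\ref{sec:univ}, and derive the constraint behind both lower bounds in \S\ref{sec:trace}.

\subsection{Augmented manifold NODEs}\label{sec:models}
Let $\pi:E\to M$ be a real vector bundle of rank $k$, with zero section $\iota$.

\begin{definition}[Augmented NODE]\label{def:node}
An \textit{augmented NODE} on $E$ consists of a smooth section $s$ and a smooth, possibly time-dependent, vector field $\phi$ on $E$ such that the solution of
\begin{equation*}
    \dot U(t)=\phi(t,U(t))\,,\quad U(0)=s(p)
\end{equation*}
exists on $I$ for every $p\in M$. Its \textit{output} is the map $f:M\to M$ given by $f(p)=\pi U(1)$.
\end{definition}

The models of~\cite{APO} are of this form, with $E=TM$. The case $E=M\times\R^k$ is augmentation by $k$ extra coordinates. Every output is homotopic to the identity through the maps $p\mapsto\pi U(t)$. For instance, a reflection of the circle is never an output.

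\begin{lemma}\label{lem:isotopy}
For a diffeomorphism $h:M\to M$, the following are equivalent:
\begin{itemize}
    \item[(i)] $h$ is the output of an augmented NODE on $E$,
    \item[(ii)] the embeddings $\iota$ and $\iota h$ of $M$ into $E$ are isotopic.
\end{itemize}
If $E=M\times\R^k$ with $k\geq1$, the NODE can be chosen with $s=\iota$ and with $\phi$ autonomous and complete.
\end{lemma}
\begin{proof}
Assume (i). The maps $e_t(p)=U(t)$ form an isotopy of embeddings. Both $e_0$ and $e_1h^{-1}$ are sections, and every section is isotopic to $\iota$ by scaling. This gives (ii). Conversely, given (ii), the isotopy extension theorem provides a compactly supported time-dependent vector field whose time-one map $\Psi$ satisfies $\Psi\iota=\iota h$.

For the last claim we use a displacement argument. Let $\tau_t$ be translation by $tb$ in $\R^k$, with $b$ so large that $\tau_{-1}\iota(M)$ misses the support of $\Psi$. Then $\Theta=\tau_1\Psi\tau_{-1}$ fixes $\iota(M)$ pointwise. The flow $\Phi_t=\Theta\tau_t\Theta^{-1}$ therefore satisfies
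\begin{equation}\label{eq:conjugation}
    \Phi_1\iota=\Theta\tau_1\iota=\tau_1\Psi\iota=\tau_1\iota h\,,
\end{equation}
and its output is $h$.
\end{proof}

\begin{remark}\label{rem:C1}
Every smooth map sufficiently $C^1$-close to $h$ is a diffeomorphism isotopic to $h$, and condition~(ii) depends only on the isotopy class. Hence a diffeomorphism which is not an output on $E$ has a $C^1$ neighbourhood containing no output on $E$.
\end{remark}

\subsection{Universality and its threshold}\label{sec:univ}

\begin{theorem}\label{thm:upper}
Let $E$ have rank $k\geq\lceil n/2\rceil+2$. A diffeomorphism of $M$ is the output of an augmented NODE on $E$ if and only if it is homotopic to the identity.
\end{theorem}
\begin{proof}
Necessity was noted above. If $h$ is homotopic to the identity, then $\iota h$ is homotopic to the homotopy equivalence $\iota$. Since $2(n+k)\geq3n+4$, the claim follows from Theorem~\ref{thm:haefliger} and Lemma~\ref{lem:isotopy}.
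\end{proof}

For $n\geq4$ this applies to $E=TM$. It gives a corrected form of~\cite[Theorem~4.1]{APO} for closed manifolds and time-dependent vector fields. Our main result is that the rank in Theorem~\ref{thm:upper} cannot be lowered.

\begin{theorem}\label{thm:main}
Let $n\geq7$. The following are equivalent:
\begin{itemize}
    \item[(i)] $k\geq\lceil n/2\rceil+2$,
    \item[(ii)] on every closed, connected $n$-manifold $M$, every diffeomorphism homotopic to the identity is the output of an autonomous augmented NODE on $M\times\R^k$,
    \item[(iii)] on every such $M$, every diffeomorphism homotopic to the identity is a $C^1$ limit of outputs of augmented NODEs on $M\times\R^k$.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} and Lemma~\ref{lem:isotopy} show that (i) implies (ii), and (ii) clearly implies (iii). By Remark~\ref{rem:C1}, it remains to find a diffeomorphism homotopic to the identity which is not an output for any $k\leq\lceil n/2\rceil+1$. If $n\in\{4i-1,4i\}$, then $i\geq2$ and $\lceil n/2\rceil+1=2i+1$, and Theorem~\ref{thm:odd} below provides one. If $n\in\{4j+1,4j+2\}$, then $j\geq2$ and $\lceil n/2\rceil+1=2j+2$, and Theorem~\ref{thm:even} does.
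\end{proof}

\subsection{The normal bundle of an isotopy}\label{sec:trace}
Let $e_t$ be an isotopy from $\iota$ to $\iota h$ in $E$, constant near $t=0$ and $t=1$, and put $H_t=\pi e_t$. The formula $e(p,t)=(e_t(p),t)$ defines an embedding $e:M_h\to E\times S^1$. Let $\nu$ be its normal bundle, which has rank $k$ and equals $E$ over the fibre $M$. Define $g:M_h\to M$ by $g(p,t)=H_t(p)$. Then
\begin{equation}\label{eq:whitney}
    TM_h\oplus\nu\cong g^*(TM\oplus E)\oplus\R\,.
\end{equation}
The complement of the embedding imposes a further constraint on $\nu$.

\begin{lemma}\label{lem:trace}
There is a map $\rho:S(\nu)\to S(E)$ which is the identity over the fibre $M$ and covers $g$ up to homotopy. If $E=M\times\R^k$, then $\eta(H)$ lifts to $\SG_k/\SO_k$.
\end{lemma}
\begin{proof}
Choose a metric on $E$, and extend $e_t$ to an ambient isotopy supported in the vectors of length less than $R$. This isotopy shows that the complement $C$ of $e(M_h)$ in $E\times S^1$ is a fibre bundle over $S^1$. Its fibre over $0$ is $E\setminus\iota(M)$. The vectors of length $R$ form a sub-bundle $S\subset C$. The inclusion $S\subset C$ is a homotopy equivalence on the fibre over $0$, hence a homotopy equivalence.

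Let $A\subset C$ consist of the fibre over $0$ and all vectors of length at least $R$. Then $S\subset A$ is also a homotopy equivalence, so $C$ deformation retracts onto $A$. Following the retraction by the radial projection gives a map $\rho:C\to S(E)$ which is the radial projection on $A$, and whose composite with $\pi$ is homotopic to the projection $C\to M$. Restricting $\rho$ to the boundary of a tubular neighbourhood of $e(M_h)$ proves the first claim. If $E$ is trivial, then $e$ and the $S^{k-1}$-component of $\rho$ are data defining $\eta(H)$ as in \S\ref{sec:normal}, which proves the second.
\end{proof}

\section{Augmentation of odd rank}\label{sec:odd}
In this section, cohomology has rational coefficients and $\pp=1+\pp_1+\pp_2+\cdots$ is the total Pontryagin class. We first turn Lemma~\ref{lem:trace} into an equation in the cohomology of the mapping torus, and then construct a target for which the equation has no solution.

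\subsection{An obstruction from Pontryagin classes}

\begin{lemma}\label{lem:pontryagin}
Let $M$ be orientable, let $i\geq1$, and let the diffeomorphism $h$ be an output on a bundle $E$ of rank at most $2i+1$. Then there is a map $g:M_h\to M$, equal to the identity on the fibre, such that
\begin{equation}\label{eq:obstruction}
    g^*\pp(E)\,\Big(g^*\pp(M)\,\pp(M_h)^{-1}-1\Big)\quad\text{vanishes in degree }4i\,.
\end{equation}
\end{lemma}
\begin{proof}
After adding trivial summands, we may assume that the rank is $2i+1$. Take $g$, $\nu$ and $\rho$ from \S\ref{sec:trace}. By~\eqref{eq:whitney}, the claim is that $\pp_i(\nu)=g^*\pp_i(E)$.

The manifold $M_h$ is orientable, so $w_1(\nu)=g^*w_1(E)$. If $E$ is not orientable, we pass to the double covers defined by these classes. The maps $g$ and $\rho$ lift, and rational cohomology injects under finite covers. We may thus assume that both bundles are oriented.

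For an oriented bundle $\zeta$ of rank $2i+1$, let $a_\zeta$ be the Euler class of the vertical tangent bundle of $S(\zeta)$. It evaluates to $2$ on each fibre. Hence $H^*(S(\zeta))$ is a free module on $1$ and $a_\zeta$ over the cohomology of the base. Moreover, $a_\zeta^2=\pp_i(\zeta)$. Since $\rho$ is the identity on some fibre sphere, $\rho^*a_E=\pm a_\nu+b$ for a class $b$ from the base. Squaring gives
\begin{equation*}
    g^*\pp_i(E)=\pp_i(\nu)+b^2\pm2b\,a_\nu\,.
\end{equation*}
Comparing coefficients of $a_\nu$ shows that $b=0$, and the claim follows.
\end{proof}

The obstruction already appears for a polynomial map in dimension six.

\begin{example}\label{ex:quaternion}
Let $M=S^3\times S^3$ be the manifold of pairs of unit quaternions, and let
\begin{equation*}
    h(x,y)=(x,\,x^{12}yx^{-12})\,.
\end{equation*}
The commutator $x^{12}yx^{-12}y^{-1}$ factors through $S^3\wedge S^3=S^6$, where it represents a multiple of $12$ in $\pi_6(S^3)=\Z/12$. There is therefore a smooth homotopy $H_t$ from $\id$ to $h$ which preserves $x$. The maps $(x,y)\mapsto(H_t(x,y),y)$ are embeddings into $M\times\R^4$, so four extra coordinates suffice.

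On the other hand, $M_h$ is the sphere bundle of $\zeta\oplus\R$, where $\zeta$ is the bundle over $S^3\times S^1$ with clutching function $x\mapsto\mathrm{Ad}(x^{12})$. This sphere bundle has a section, and $\pp_1(\zeta)\neq0$, so $\pp_1(M_h)\neq0$. As $H^4(M)=0$, condition~\eqref{eq:obstruction} fails for $i=1$. Thus no bundle of rank three suffices.
\end{example}

\subsection{Targets attaining the bound}
To meet Theorem~\ref{thm:upper}, we need an obstruction in the top degree of the mapping torus. There the signature theorem imposes a relation, and the factor $\CP^2$ below lets us satisfy it with a non-zero top Pontryagin class. We fix a metric on $M$ to measure uniform distances.

\begin{theorem}\label{thm:odd}
Let $i\geq2$, $r\geq0$ and $M=S^{4i-5}\times\CP^2\times(S^1)^r$. There are a diffeomorphism $h:M\to M$ homotopic to the identity and an $\epsilon>0$ with the following property. If $f$ is the output of an augmented NODE on any vector bundle of rank at most $2i+1$, and $f$ is uniformly $\epsilon$-close to $h$, then $df$ is singular at some point. In particular, $h$ is not such an output.
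\end{theorem}
\begin{proof}
The coefficient of $\pp_i$ in $\LL_i$ is
\begin{equation*}
    \beta_i=\frac{2^{2i}(2^{2i-1}-1)|B_{2i}|}{(2i)!}=\Big(\frac{2}{\pi}\Big)^{2i}\sum_{l\geq1}\frac{(-1)^{l-1}}{l^{2i}}\,,
\end{equation*}
where $B_{2i}$ is a Bernoulli number. We have $\beta_1/\beta_2=15/7$. For $i\geq2$ the alternating sum lies between $15/16$ and $1$, so $2<\beta_{i-1}/\beta_i<3$ for $i\geq3$. Thus $\beta_{i-1}/\beta_i$ is never an integer.

We now construct the target. Put $M_0=S^{4i-5}\times\CP^2$, and let $x$ be the standard generator of $H^2(\CP^2)$. Then $\pp(M_0)=1+3x^2$ and $\LL(M_0)=1+x^2$. Identify the reduced cohomology of $X=X_{M_0}$ with the ideal generated by $\theta$ in $H^*(M_0\times S^1)$. Let $z\in H^{4i-4}(X)$ be the product of $\theta$ and the fundamental class of $S^{4i-5}$.

Because $X$ is a finite suspension, the Pontryagin classes give an isomorphism $\widetilde{KO}(X)\otimes\Q\to\bigoplus_{l\geq1}H^{4l}(X)$. Because the homotopy groups of $\SG$ are finite, every element of $\widetilde{KO}(X)$ has a non-zero multiple coming from $[X,\SG/\SO]$. So for some $c\neq0$ there is an $\eta\in[X,\SG/\SO]$ whose underlying bundle $\xi$ has
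\begin{equation*}
    \pp(\xi)=1+c\Big(\frac{z}{\beta_{i-1}}-\frac{zx^2}{\beta_i}\Big)\,,\qquad \LL(\xi)=1+c\,(z-zx^2)\,.
\end{equation*}
The class $\LL(M_0)\LL(\xi)^{-1}=(1+x^2)(1-cz+czx^2)$ vanishes in degree $4i$. By Theorem~\ref{thm:surgery}(a), $\eta=\eta(H)$ for a homotopy from $\id$ to a diffeomorphism $h_0$ of $M_0$. Let $T$ be the mapping torus of $h_0$, and identify $H^*(T)$ with $H^*(M_0\times S^1)$ by $\hat H$. By~\eqref{eq:tangent}, $\pp(T)=(1+3x^2)\,\pp(\xi)^{-1}$. We set $h=h_0\times\id$, so that $M_h=T\times(S^1)^r$.

Suppose that~\eqref{eq:obstruction} holds for some $E$ and $g$, and restrict it to $T\times\{\mathrm{pt}\}$. Since $H^1(M_0)=0$, a class in $H^2(T)$ is determined by its restriction to the fibre. Hence $g^*x=x$ and $g^*\pp(M)\,\pp(T)^{-1}=\pp(\xi)$. The restriction of $\pp(E)$ to $M_0$ is $1+mx^2$ for an integer $m$, so $g^*\pp(E)\equiv1+mx^2$ modulo $\theta$. As $\pp(\xi)-1$ is a multiple of $\theta$, condition~\eqref{eq:obstruction} becomes
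\begin{equation*}
    c\Big(\frac{m}{\beta_{i-1}}-\frac{1}{\beta_i}\Big)zx^2=0\,.
\end{equation*}
This forces $m=\beta_{i-1}/\beta_i$, which is impossible. So~\eqref{eq:obstruction} fails for every $E$ and $g$.

Finally, the homeomorphism group of $M$ is locally contractible~\cite{EdwardsKirby}. We can therefore choose $\epsilon$ such that every diffeomorphism $f$ that is $\epsilon$-close to $h$ is topologically isotopic to $h$. There is then a homeomorphism $M_f\to M_h$ which is the identity on the fibre. It preserves rational Pontryagin classes, by Novikov's theorem~\cite{Novikov1965}. Hence~\eqref{eq:obstruction} also fails for $f$, and by Lemma~\ref{lem:pontryagin}, $f$ is not an output in rank at most $2i+1$. An output without singular points is a covering map homotopic to the identity, hence a diffeomorphism, so the theorem follows.
\end{proof}

\begin{remark}
In~\cite[\S5]{APO}, models act on densities and vector fields by push-forward, which uses their inverses. If $df$ is singular at a point, the push-forward of a positive smooth density by $f$ has no bounded density. Below the threshold, every accurate model of the target in Theorem~\ref{thm:odd} has this defect.
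\end{remark}

\section{Augmentation of even rank}\label{sec:even}
For even rank we use an obstruction of order two. Homology and cohomology now have coefficients in $\F_2$ unless stated otherwise, and we fix
\begin{equation*}
    j\geq2\,,\qquad q=2j+1\,,\qquad k=q+1\,.
\end{equation*}
In \S\ref{sec:mod2} we give a test for lifting a normal invariant to $\SG_k/\SO_k$. In \S\ref{sec:flags} we find manifolds on which it is enough to test a single homotopy, and in \S\ref{sec:target} we construct a homotopy that fails the test.

\subsection{An obstruction from loop space homology}\label{sec:mod2}

\begin{lemma}\label{lem:mod2}
Let $X$ be a finite, connected suspension, and let $\eta:X\to\SG$ be a map whose image in $[X,\SG/\SO]$ lifts to $\SG_{q+1}/\SO_{q+1}$. Then $\eta_*H_{2q}(X)$ is contained in the image of $H_{2q}(\SF_q)$.
\end{lemma}
\begin{proof}
Since $\SO_{q+1}$ is transitive on $S^q$, we have $\SG_{q+1}/\SO_{q+1}\simeq\SF_q/\SO_q$. Hence $\eta$ factors, up to homotopy, through the pull-back of the principal fibration $\SG\to\SG/\SO$ to $\SF_q/\SO_q$. This pull-back is
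\begin{equation*}
    P=\SO\times_{\SO_q}\SF_q\,,
\end{equation*}
mapped to $\SG$ by composition. It is also a bundle over $\SO/\SO_q$, whose fibre $\SF_q$ maps to $\SG$ by the inclusion. By Theorem~\ref{thm:loopspace}, $H^*(\SG)\to H^*(\SF_q)$ is onto. The Leray--Hirsch theorem then shows that the kernel of $H^*(P)\to H^*(\SF_q)$ is the ideal generated by the classes of positive degree in $H^*(\SO/\SO_q)$.

The $2q$-skeleton of $\SO/\SO_q$ is $\mathbb{RP}^{2q}/\mathbb{RP}^{q-1}$, and $H^{2q}(\SO/\SO_q)$ is spanned by the square of the generator of degree $q$. Therefore every element of degree $2q$ in the above ideal is a sum of products of classes of positive degree, and vanishes on $X$. We conclude that every class in $H^{2q}(\SG)$ which vanishes on $\SF_q$ also vanishes on $X$. This is the dual of the claim.
\end{proof}

\subsection{Bounded flag manifolds}\label{sec:flags}
Write points of $(S^3)^j\subset(\CC^2)^j$ as $(a_l,b_l)_{l=1}^j$. The torus $(S^1)^j$ of tuples of unit complex numbers acts freely by
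\begin{equation}\label{eq:action}
    (a_l,b_l)\mapsto(t_lt_{l-1}^{-1}a_l,\;t_lb_l)\,,\qquad t_0=1\,.
\end{equation}
The quotient $N_j$ is the \textit{bounded flag manifold}~\cite{BuchstaberRay}. Forgetting the last sphere makes $N_l$ a $\CP^1$-bundle over $N_{l-1}$, and $N_0$ is a point. Thus $N_j$ is simply connected, of dimension $2j$ and Euler characteristic $2^j$.

Let $\Lambda_l$ be the complex line bundle associated with the character $t_l$, and let $x_l=w_2(\Lambda_l)$. Let $W_l=(\Lambda_l\otimes\Lambda_{l-1}^{-1})\oplus\Lambda_l$ be the bundle associated with the $l$-th copy of $\CC^2$. We also need the power series
\begin{equation*}
    F(y)=\sum_{i\geq0}y^{2^i-1}\in\F_2[[y]]\,,\qquad\text{which satisfies}\quad F=1+yF^2\,.
\end{equation*}

\begin{lemma}\label{lem:flag}
For $j\geq2$, the following hold on $N_j$:
\begin{itemize}
    \item[(i)] each $W_l$ embeds, as a real bundle, in $N_j\times\R^{2j+2}$,
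    \item[(ii)] $\langle x_j^j,[N_j]\rangle=1$,
    \item[(iii)] $\langle v(N_j)^2F(x_j),[N_j]\rangle=0$.
\end{itemize}
\end{lemma}
\begin{proof}
The real-linear map
\begin{equation*}
    (a',b')\mapsto(\bar a_la'+b_l\bar b',\;\bar a_lb'-b_l\bar a')
\end{equation*}
is an isometry of $\CC^2$. When both $(a_l,b_l)$ and $(a',b')$ transform by~\eqref{eq:action}, the first component is invariant and the second is multiplied by $t_{l-1}$. Hence
\begin{equation}\label{eq:split}
    W_l\cong\R^2\oplus\Lambda_{l-1}
\end{equation}
as real bundles. The bundle $\Lambda_{l-1}$ is pulled back from $N_{l-1}$, which has dimension at most $2j-2$. It is therefore classified by a map to $\CP^{j-1}$ and embeds in the trivial bundle $\CC^j$. This proves (i).

By~\eqref{eq:split}, $w_4(W_l)=0$, that is, $x_l^2=x_lx_{l-1}$. The class $x_l$ is non-zero on the fibre of $N_l\to N_{l-1}$. Integration along this fibre thus sends $1$ to $0$, and $x_l^a$ to $x_{l-1}^{a-1}$ for $a\geq1$. Induction gives (ii).

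The tangent bundle of $N_j$ is stably $W_1\oplus\dots\oplus W_j$, hence stably $\Lambda_1\oplus\dots\oplus\Lambda_{j-1}$. The Wu class $\mathrm{Sq}^{-1}(1+y)$ of a complex line bundle with $w_2=y$ is $1+y+y^2+y^4+\dots=1+yF(y)=F(y)^{-1}$. Consequently $v(N_j)=v(N_{j-1})F(x_{j-1})^{-1}$. Integration along the fibre sends $F(x_j)=1+x_jF(x_j)^2$ to $F(x_{j-1})^2$, and so
\begin{equation*}
    \langle v(N_j)^2F(x_j),[N_j]\rangle=\langle v(N_{j-1})^2,[N_{j-1}]\rangle\,.
\end{equation*}
By Wu's formula, the right-hand side is the Euler characteristic $2^{j-1}$ reduced modulo $2$. This proves (iii).
\end{proof}

From now on we write $N=N_j$. Part~(i) lets us store any one of the sphere coordinates in $\R^k$. This is enough to make all homotopies equally accessible to a NODE.

\begin{lemma}\label{lem:loops}
Let $M=(S^1)^r\times N\times N$, and let the diffeomorphism $h$ be an output on $M\times\R^k$. Then $\eta(H)$ lifts to $\SG_k/\SO_k$ for every homotopy $H$ from $\id$ to $h$.
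\end{lemma}
\begin{proof}
We claim that every loop of self-maps of $M$ based at $\id$ is homotopic to the projection of a loop of embeddings $M\to M\times\R^k$ based at $\iota$. Given the claim, take an isotopy from $\iota$ to $\iota h$, which exists by Lemma~\ref{lem:isotopy}. By preceding it with a suitable loop of embeddings, we can make its projection homotopic to $H$ relative to the end points. Lemma~\ref{lem:trace} then gives the lift.

To prove the claim, write $M=Z/\T$, where $Z=(S^1)^r\times(S^3)^{2j}$ and $\T=(S^1)^{2j}$. Let $f:M\times S^1\to M$ be a loop with $f_0=\id$. The principal bundle $Z\to M$ is classified by $2j$ classes in $H^2(N\times N;\Z)$. For each such class $c$ we have $f^*c=c+b\theta$, with $b\in H^1((S^1)^r;\Z)$. Choose $m$ such that $c^m\neq0$ and $c^{m+1}=0$ rationally. Then
\begin{equation*}
    0=f^*c^{m+1}=(m+1)\,c^m\,b\,\theta
\end{equation*}
in rational cohomology, and the K\"unneth formula gives $b=0$. Hence $f^*Z\cong Z\times S^1$ as principal bundles, and $f$ lifts to a loop of $\T$-equivariant maps $\tilde f_t:Z\to Z$. The map $\tilde f_0$ is a bundle automorphism. Replacing $\tilde f_t$ by $\tilde f_t\tilde f_0^{-1}$, we may assume that $\tilde f_0=\id$.

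The $\T$-space $Z$ is a product of unit spheres $S(W)$ in representations $W$. The space of its equivariant self-maps is thus the product of the spaces of equivariant maps $Z\to S(W)$. Its fundamental group is generated by smooth loops which change only one coordinate $z_W\in S(W)$ of $z\in Z$, so it suffices to treat these. For such a loop, define
\begin{equation*}
    e_t:M\to Z\times_{\T}W\,,\qquad e_t[z]=[\tilde f_t(z),z_W]\,.
\end{equation*}
The pair $(\tilde f_t(z),z_W)$ contains every coordinate of $z$, so $e_t$ is an embedding. It projects to $f_t$, and $e_0=e_1$ is a section. The bundle $Z\times_{\T}W$ is either trivial of rank two or the pull-back of some $W_l$. In both cases it embeds in $M\times\R^k$, by Lemma~\ref{lem:flag}(i). Joining $\iota$ to the section $e_0$ by scaling gives the required loop.
\end{proof}

\subsection{Targets attaining the bound}\label{sec:target}
Put $y=x_j$, and embed $\Lambda_j$ in $N\times\CC^{j+1}$. Let $\ell(t,p)$ be the unitary map which is multiplication by $e^{2\pi\mathrm{i}t}$ on the fibre of $\Lambda_j$ at $p$, and the identity on its orthogonal complement. This defines a based map $\ell:X_N\to\mathrm{U}\subset\SO$.

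The bundle over $S^2\times N$ with clutching function $\ell$ has total Stiefel--Whitney class $(1+y+\omega)/(1+y)=1+\omega\sum_ay^a$, where $\omega$ generates $H^2(S^2)$. Therefore
\begin{equation}\label{eq:sw}
    \ell^*\sigma w_{2a+2}=\theta y^a\,,\qquad a\geq0\,.
\end{equation}
Write $J\ell=1+u$, where $u:X_N\to Q_0S^0$ is based. Let $M_0=S^1\times N\times N$, which has dimension $2q-1$. There are collapse maps
\begin{equation*}
    B:=M_0\times S^1=(S^1\times N)\times(S^1\times N)\longrightarrow X_{M_0}\longrightarrow X_N\wedge X_N\,,
\end{equation*}
and they preserve the fundamental classes. Using the external product in stable cohomotopy, we define
\begin{equation*}
    \eta=1+u\wedge u\;:\;X_{M_0}\longrightarrow X_N\wedge X_N\longrightarrow\SG\,.
\end{equation*}

\begin{lemma}\label{lem:nolift}
The image of $\eta$ in $[X_{M_0},\SG/\SO]$ does not lift to $\SG_k/\SO_k$.
\end{lemma}
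\begin{proof}
Let $\alpha\in H_q(X_N)$ be the fundamental class. By~\eqref{eq:sw} and Lemma~\ref{lem:flag}(ii), $\sigma w_{q+1}$ evaluates to $1$ on $(J\ell)_*\alpha$. But $\sigma w_{q+1}$ vanishes on $\SF_q$, because $w_{q+1}$ vanishes for an $S^q$-fibration with a section. Hence $u_*\alpha$ is not in $H_*(\Omega^q_0S^q)$. By Theorem~\ref{thm:loopspace}, neither is its square.

Let $u_1,u_2$ and $\ell_1,\ell_2$ be the pull-backs of $u$ and $\ell$ from the two factors of $X_N\times X_N$. Then
\begin{equation}\label{eq:product}
    J(\ell_1\ell_2)-1=u_1+u_2+u_1u_2\,.
\end{equation}
We apply both sides to $\alpha\times\alpha$. The left-hand side gives zero, since $(\ell_*\alpha)^2=0$ in the exterior algebra $H_*(\mathrm{U})$.

On the right-hand side, $\alpha$ is primitive because $X_N$ is a suspension. The threefold diagonal therefore distributes the two copies of $\alpha$ among the three summands in all possible ways. The map $u_1$ kills any class containing the second copy, $u_2$ kills any class containing the first, and $u_1u_2$ kills any class containing exactly one. Two terms remain, and we obtain
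\begin{equation*}
    (u_1u_2)_*(\alpha\times\alpha)=(u_*\alpha)^2\,.
\end{equation*}
It follows that $\eta_*$ sends the fundamental class of $X_{M_0}$ outside the image of $H_{2q}(\SF_q)$. Lemma~\ref{lem:mod2} completes the proof.
\end{proof}

It remains to show that $\eta$ comes from a diffeomorphism.

\begin{lemma}\label{lem:kervaire}
The normal map onto $B$ determined by $\eta$ has Kervaire invariant zero.
\end{lemma}
\begin{proof}
By~\eqref{eq:product}, in $\pi^0(B)$ we have
\begin{equation*}
    \eta=1+1+J(\ell_1\ell_2)-J\ell_1-J\ell_2\,.
\end{equation*}
The normal map can thus be taken to consist of five copies of $B$. Put $d_1=d(\ell_1)$ and $d_2=d(\ell_2)$, and write $\mu_d(a)=\mu(a)+2\langle ad,[B]\rangle$. By Theorem~\ref{thm:brown}, the quadratic function on $H^q(B)^5$ is
\begin{equation}\label{eq:five}
    \mu\oplus\mu\oplus\mu_{d_1+d_2}\oplus(-\mu_{d_1})\oplus(-\mu_{d_2})\,.
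\end{equation}

For a non-degenerate $\Z/4$-valued quadratic function $\mu'$ on an $\F_2$-vector space $A$, let $\Gamma(\mu')=|A|^{-1/2}\sum_{a\in A}\mathrm{i}^{\mu'(a)}$. This Gauss sum has modulus one and is multiplicative under orthogonal sums. If $\mu'$ takes even values, it equals $(-1)^{\mathrm{Arf}(\mu'/2)}$. Since $\mu_d(a)=\mu(a+d)-\mu(d)$, we have $\Gamma(\mu_d)=\mathrm{i}^{-\mu(d)}\Gamma(\mu)$. The Gauss sum of~\eqref{eq:five} is therefore
\begin{equation*}
    \mathrm{i}^{\,\mu(d_1)+\mu(d_2)-\mu(d_1+d_2)}\,\Gamma(\mu)=(-1)^{\langle d_1d_2,[B]\rangle}\,\Gamma(\mu)\,.
\end{equation*}
The image of $H^q(B)$ is the diagonal, on which~\eqref{eq:five} restricts to $\mu$. Splitting off the diagonal, we find that the Kervaire invariant is $\langle d_1d_2,[B]\rangle$.

Write $v=v(N)$ and $F=F(y)$, and let subscripts on $v$ and $vF$ denote homogeneous components. Let $\theta_1,\theta_2$ be the classes of the two circles in $B$. By~\eqref{eq:sw}, $\sum_{i\geq1}\ell^*\sigma w_{2^i}=\theta F$, and so
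\begin{equation*}
    d_1=\theta_1\sum_a(vF)_{2j-a}\times v_a\,,\qquad d_2=\theta_2\sum_bv_b\times(vF)_{2j-b}\,.
\end{equation*}
Only the terms with $a=b$ contribute to the product. Since squaring is the identity on $\F_2$,
\begin{equation*}
    \langle d_1d_2,[B]\rangle=\sum_a\langle(vF)_{2j-a}\,v_a,[N]\rangle^2=\langle v^2F,[N]\rangle\,.
\end{equation*}
This is zero by Lemma~\ref{lem:flag}(iii).
\end{proof}

\begin{theorem}\label{thm:even}
Let $j\geq2$, $r\geq1$ and $M=(S^1)^r\times N_j\times N_j$. There is a diffeomorphism of $M$, homotopic to the identity, which is not the output of any augmented NODE with at most $2j+2$ extra coordinates.
\end{theorem}
\begin{proof}
The manifold $M_0$ is orientable, of dimension $4j+1$, with fundamental group $\Z$. By Lemma~\ref{lem:kervaire} and Theorem~\ref{thm:surgery}(b), the image of $\eta$ in $[X_{M_0},\SG/\SO]$ is the normal invariant of a homotopy $H$ from $\id$ to a diffeomorphism $h_0$ of $M_0$. Write $M=(S^1)^{r-1}\times M_0$, and let $h=\id\times h_0$. The normal invariant $\eta(\id\times H)$ restricts to $\eta(H)$ on $X_{M_0}\subset X_M$. By Lemma~\ref{lem:nolift}, it does not lift to $\SG_k/\SO_k$. By Lemma~\ref{lem:loops}, $h$ is not an output on $M\times\R^{2j+2}$. The same holds with fewer coordinates, since constant ones can be added.
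\end{proof}

\begin{remark}
For $j=1$ the same calculation gives Kervaire invariant one. This agrees with the known value for the square of the quaternionic Hopf map, which is the top component of $u\wedge u$ in that case. It is the reason why the construction does not cover dimensions five and six.
\end{remark}

\section{Equivariant augmentation}\label{sec:equiv}
We now return to the equivariant setting of~\cite{APO}. Let a Lie group $G$ act on $G\times M$ by left multiplication on the first factor. The action is free, and in particular semi-regular. For a finite-dimensional real representation $V$ of $G$, an \textit{equivariant augmented NODE} on $G\times M\times V$ is defined as in Definition~\ref{def:node}, with base $G\times M$ and with $s$ and $\phi$ equivariant. Its output is equivariantly homotopic to the identity. The next result shows that nothing is saved by choosing the representation carefully.

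\begin{theorem}\label{thm:equiv}
Let $n\geq7$, let $G$ be a Lie group and let $V$ be a representation of $G$. The following are equivalent:
\begin{itemize}
    \item[(i)] $\dim V\geq\lceil n/2\rceil+2$,
    \item[(ii)] for every closed, connected $n$-manifold $M$, every equivariant diffeomorphism of $G\times M$ that is equivariantly homotopic to the identity is the output of an equivariant augmented NODE on $G\times M\times V$.
\end{itemize}
When they hold, the vector field can be chosen autonomous.
\end{theorem}
\begin{proof}
The change of variables $(g,p,b)\mapsto(g,p,g^{-1}b)$ lets us assume that $G$ acts trivially on $V$. An equivariant NODE then descends to a NODE on $M\times V$. If its output is $\id\times h$, the output downstairs is $h$. Applying this to the targets of Theorems~\ref{thm:odd} and~\ref{thm:even} shows that (ii) implies (i).

Assume (i). An equivariant diffeomorphism has the form $(g,p)\mapsto(g\,c(p),h(p))$. An equivariant homotopy to the identity gives homotopies from $h$ to $\id$, and from $c:M\to G$ to the constant map $1$. By the first, Theorem~\ref{thm:upper} and Lemma~\ref{lem:isotopy} provide a compactly supported diffeomorphism $\Psi$ of $M\times V$ with $\Psi\iota=\iota h$. By the second, $c$ extends from the zero section to a smooth map $\bar c:M\times V\to G$ which equals $1$ outside a compact set. The map
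\begin{equation*}
    (g,p,b)\mapsto\big(g\,\bar c(p,b),\,\Psi(p,b)\big)
\end{equation*}
is an equivariant diffeomorphism. It restricts to the target at $b=0$ and is the identity for large $b$. Using it in place of $\Psi$ in~\eqref{eq:conjugation} gives an equivariant flow with the required output.
\end{proof}

\section{Conclusion}
We have determined how far the tangent bundle augmentation of~\cite{APO} can be reduced on closed manifolds. In every dimension $n\geq7$, the optimal number of extra coordinates is $\lceil n/2\rceil+2$. Autonomous vector fields with zero initial augmentation attain it. Time dependence, a learned initial section and the weaker goal of $C^1$ approximation do not lower it. The bound holds for all smooth vector fields, so it cannot be avoided by enlarging the network that parameterises them.

Some cases remain outside our results. For $n\leq6$ we prove the upper bound but not its sharpness; in dimension six, Example~\ref{ex:quaternion} leaves the values four and five. For $n\equiv1,2\pmod4$ with $n\geq9$, Theorem~\ref{thm:odd} excludes all bundles of rank at most $\lceil n/2\rceil$, but we do not know whether a well-chosen non-trivial bundle can save the remaining dimension. We also give no lower bound for uniform approximation by outputs that are allowed to be singular, and we do not treat group actions with non-trivial stabilisers.

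\begin{thebibliography}{99}

\bibitem{Chen2018}
R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~K. Duvenaud.
Neural ordinary differential equations.
\emph{Advances in Neural Information Processing Systems}, 31, 2018.

\bibitem{Falorsi2020}
L.~Falorsi and P.~Forr\'e.
Neural ordinary differential equations on manifolds.
\emph{ICML INNF+ Workshop}, 2020.

\bibitem{Lou2020}
A.~Lou, D.~Lim, I.~Katsman, L.~Huang, Q.~Jiang, S.-N. Lim, and C.~De~Sa.
Neural manifold ordinary differential equations.
\emph{Advances in Neural Information Processing Systems}, 33, 2020.

\bibitem{Mathieu2020}
E.~Mathieu and M.~Nickel.
Riemannian continuous normalizing flows.
\emph{Advances in Neural Information Processing Systems}, 33, 2020.

\bibitem{Dupont2019}
E.~Dupont, A.~Doucet, and Y.~W. Teh.
Augmented neural ODEs.
\emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem{Zhang2020}
H.~Zhang, X.~Gao, J.~Unterman, and T.~Arodz.
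Approximation capabilities of neural ODEs and invertible residual networks.
\emph{Proceedings of the 37th International Conference on Machine Learning}, pages 11086--11095, 2020.

\bibitem{APO}
E.~Andersdotter, D.~Persson, and F.~Ohlsson.
Equivariant manifold neural ODEs and differential invariants.
arXiv:2401.14131, 2024.

\bibitem{Kuehn2023}
C.~Kuehn and S.-V. Kuntz.
Embedding capabilities of neural ODEs.
arXiv:2308.01213, 2023.

\bibitem{Utz1981}
W.~R. Utz.
The embedding of homeomorphisms in continuous flows.
\emph{Topology Proceedings}, 6:159--177, 1981.

\bibitem{Elamvazhuthi2026}
K.~Elamvazhuthi, S.~Biswal, K.~Rosenblum, A.~Katyal, T.~Qu, G.~Ma, and R.~Sonthalia.
Geometry-preserving neural architectures on manifolds with boundary.
arXiv:2602.03082, 2026.

\bibitem{Haefliger1961}
A.~Haefliger.
Plongements diff\'erentiables de vari\'et\'es dans vari\'et\'es.
\emph{Comment. Math. Helv.}, 36:47--82, 1961.

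\bibitem{Haefliger1966}
A.~Haefliger.
Differentiable embeddings of $S^n$ in $S^{n+q}$ for $q>2$.
\emph{Ann. of Math.}, 83:402--436, 1966.

\bibitem{Levine1965}
J.~Levine.
A classification of differentiable knots.
\emph{Ann. of Math.}, 82:15--50, 1965.

\bibitem{HLS1965}
W.~C. Hsiang, J.~Levine, and R.~H. Szczarba.
On the normal bundle of a homotopy sphere embedded in Euclidean space.
\emph{Topology}, 3:173--181, 1965.

\bibitem{Skopenkov2014}
A.~Skopenkov.
How do autodiffeomorphisms act on embeddings?
arXiv:1402.1853, 2014.

\bibitem{BKS2011}
I.~Belegradek, S.~Kwasik, and R.~Schultz.
Moduli spaces of nonnegative sectional curvature and non-unique souls.
\emph{J. Differential Geom.}, 89, 2011. arXiv:0912.4869.

\bibitem{KwasikSchultz2016}
S.~Kwasik and R.~Schultz.
Tangential thickness of manifolds.
\emph{Proc. Edinb. Math. Soc.}, 59, 2016.

\bibitem{BMM1973}
G.~Brumfiel, I.~Madsen, and R.~J. Milgram.
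PL characteristic classes and cobordism.
\emph{Ann. of Math.}, 97:82--159, 1973.

\bibitem{Brown1972}
E.~H. Brown, Jr.
Generalizations of the Kervaire invariant.
\emph{Ann. of Math.}, 95:368--383, 1972.

\bibitem{JonesRees1975}
J.~Jones and E.~Rees.
A note on the Kervaire invariant.
\emph{Bull. London Math. Soc.}, 7:279--282, 1975.

\bibitem{MilnorStasheff}
J.~W. Milnor and J.~D. Stasheff.
\emph{Characteristic Classes}.
Princeton University Press, 1974.

\bibitem{MadsenMilgram}
I.~Madsen and R.~J. Milgram.
\emph{The Classifying Spaces for Surgery and Cobordism of Manifolds}.
Princeton University Press, 1979.

\bibitem{Wall}
C.~T.~C. Wall.
\emph{Surgery on Compact Manifolds}.
Second edition, American Mathematical Society, 1999.

\bibitem{CLM}
F.~R. Cohen, T.~J. Lada, and J.~P. May.
\emph{The Homology of Iterated Loop Spaces}.
Lecture Notes in Mathematics 533, Springer, 1976.

\bibitem{Browder1972}
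W.~Browder.
\emph{Surgery on Simply-Connected Manifolds}.
Springer, 1972.

\bibitem{EdwardsKirby}
R.~D. Edwards and R.~C. Kirby.
Deformations of spaces of imbeddings.
\emph{Ann. of Math.}, 93:63--88, 1971.

\bibitem{Novikov1965}
S.~P. Novikov.
Topological invariance of rational Pontrjagin classes.
\emph{Dokl. Akad. Nauk SSSR}, 163:298--300, 1965.

\end{thebibliography}

\end{document}
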